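# "Noisier" Critics Turn Adversarial Training into Accelerated Maximum Likelihood in Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling the noise term of Noise Contrastive Estimation (NCE) by a factor $M$ has been observed to shorten adversarial training. We explain this effect in a model where a linear critic with a fitted intercept takes one gradient step per round, and the generator is then exponentially tilted by the critic. At $M=\infty$, this loop is exactly Nesterov's accelerated method on the log-likelihood.

For finite $M$, assume sub-Gaussian data features and Fisher information with uniform condition number $\kappa$. Let $D$ bound the initial likelihood gap plus a scaled squared norm of the initial critic. If $M\ge\kappa^{a}$ for a fixed $a>1/2$, a suitably tuned loop converges geometrically on the time scale
$$\min\Big\{\kappa,\ \sqrt{\kappa\,\big(1+D/\log(eM)\big)}\Big\}.$$
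Conversely, whenever $D\ge\log(eM)$, no constant choice of the two learning rates and the weight decay improves this time scale in the worst case, even with exact gradients and a correct model. The obstruction is an exact periodic orbit, started from a nonzero critic. The upper bound also has a minibatch version.

## 1 Introduction

NCE estimates a density ratio by classifying data against noise (Gutmann & Hyvärinen, 2012). It struggles when the two distributions are far apart, a difficulty known as the *density chasm* (Rhodes et al., 2020). Yu et al. (2024) propose to multiply the weight of the noise by a virtual magnitude $M$. They show that the resulting gradient tends to that of Maximum Likelihood Estimation (MLE) as $M\to\infty$. For exponential families with fixed noise and sufficiently large $M$, they give an iteration bound of order $\kappa^3$.

Their image-distillation experiments lie outside this theory. There the classifier is a *critic*, the noise is a generator that the critic keeps moving, and training with a large $M$ needs fewer iterations. A gradient limit at fixed noise does not say whether such a coupled system converges, why it should be faster, or how large $M$ must be.

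We answer these questions for a linear critic and a generator that responds by exact KL-regularized reward maximization. In this model the critic's weights are the generator's velocity. A large $M$ reweights the generator's samples toward its *next* position, which supplies the look-ahead gradient of Nesterov's method. A finite $M$ caps these weights, so the critic can see only about $\log M$ nats ahead.

The **contributions** are the following. i) At $M=\infty$, adversarial training coincides with accelerated MLE, iterate by iterate (Proposition 3.1). ii) Under Assumption 2.1 and for $M\ge\kappa^a$, we prove last-iterate convergence from an arbitrarily large known initial gap, allowing misspecification and minibatches (Theorems 3.2 and 3.6). iii) For exact gradients and $D\ge\log(eM)$, we prove a matching lower bound over all constant tunings, in the worst case over initial generators and critics (Theorem 3.3).

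## 2 Background

**"Noisier" NCE.** For data $q_*$, noise $p$, a ratio model $r$ and $M\ge1$, the objective is
$$\mathcal L_M(r;p)=\mathbb E_{q_*}\log\frac{r}{M+r}+M\,\mathbb E_{p}\log\frac{M}{M+r}.\tag{1}$$
The case $M=1$ is the usual discriminator objective. For $M=\infty$ we use $\mathbb E_{q_*}\log r-\mathbb E_p r$ (Nguyen et al., 2010), which is the limit of (1) up to an additive constant.

**MLE in exponential families.** Fix a base distribution $q_0$ and features $T(x)\in\mathbb R^d$. Let
$$p_\theta=e^{\langle\theta,T\rangle-A(\theta)}q_0,\qquad m(\theta)=\mathbb E_\theta T,\qquad m_*=\mathbb E_*T,$$
where $\mathbb E_\theta$ and $\mathbb E_*$ denote expectations under $p_\theta$ and $q_*$. Let $\theta^*$ maximize the population log-likelihood, and define the *likelihood gap*
$$F(\theta)=\mathbb E_*\log\frac{p_{\theta^*}}{p_\theta},\qquad \nabla F(\theta)=m(\theta)-m_*.$$
If the model is correct, then $F(\theta)=D_{\rm KL}(q_*\|p_\theta)$.

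**Assumption 2.1.** For all $\theta,u\in\mathbb R^d$,
$$\kappa^{-1}I\preceq\nabla^2A(\theta)\preceq I,\qquad \mathbb E_*e^{\langle u,T-m_*\rangle}\le e^{|u|^2/2}.$$

The upper bound $I$ fixes the scale of $T$. The second condition follows from the first when the model is correct.

Neither condition asks for unimodality or for overlap between $q_*$ and $q_0$. For example, take arbitrary distributions, features with $|T|^2\le1/2$, and $\kappa\ge2$. Appending an independent $\mathcal N(0,\kappa^{-1}I)$ variable to $x$ and adding it to $T$ enforces both conditions. The objective then becomes the ridge-penalized likelihood.

## 3 "Noisier" Adversarial Training

### 3.1 The Training Loop

The critic is $r=e^{\langle\phi,T\rangle-c}$, and its noise is the current generator $p_\theta$. Put $w=M/(M+r)$, with $w=1$ when $M=\infty$. We fit the scalar $c$ by maximizing (1). It is the unique solution of
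$$\mathbb E_*w=\mathbb E_\theta[wr].\tag{2}$$
The resulting objective is concave in $\phi$, with gradient
$$G_M(\theta,\phi)=\mathbb E_*[wT]-\mathbb E_\theta[wrT].\tag{3}$$

A *tuning* consists of a critic learning rate $\eta>0$, a weight-decay factor $\beta\in[0,1]$ and a generator learning rate $\tau>0$. One round is
$$\phi_{t+1}=\beta\phi_t+\eta\,G_M(\theta_t,\beta\phi_t),\qquad \theta_{t+1}=\theta_t+\tau\phi_{t+1}.\tag{4}$$
The second update uses the critic as a reward: among all distributions $p$, the tilt $p_{\theta_{t+1}}$ maximizes $\mathbb E_p\langle\phi_{t+1},T\rangle-\tau^{-1}D_{\rm KL}(p\|p_{\theta_t})$.

We call an initial state *$D$-bounded* if
$$F(\theta_0)+\frac{\tau}{2\eta}|\phi_0|^2\le D.\tag{5}$$
The two terms are the potential and kinetic energy of (4). For a zero critic and a correct model, the left side is the width of the density chasm in nats.

### 3.2 Infinite Noise Magnitude

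**Proposition 3.1 (Trajectory identity).** *Under Assumption 2.1, let $M=\infty$, $\tau=1$ and $\theta_{-1}=\theta_0-\phi_0$. Then (4) is Nesterov's method on $F$:*
$$y_t=\theta_t+\beta(\theta_t-\theta_{t-1}),\qquad\theta_{t+1}=y_t-\eta\nabla F(y_t).$$

*Proof.* Equation (2) gives $\mathbb E_\theta r=1$, so $rp_\theta=p_{\theta+\phi}$. Hence $G_\infty(\theta,\phi)=-\nabla F(\theta+\phi)$. Substitute $\phi_t=\theta_t-\theta_{t-1}$ in (4). ∎

**Remark.** Neither player uses a momentum optimizer. Momentum appears because the critic persists between rounds. The generator is never sampled at the look-ahead point $y_t$.

### 3.3 Scaling Effect of a Finite Noise Magnitude

Define
$$B_M=\min\Big\{\kappa,\ \sqrt{\kappa\,\big(1+D/\log(eM)\big)}\Big\},\qquad B_\infty=\sqrt\kappa.$$

**Theorem 3.2 (Convergence).** *Fix $a\in(1/2,1]$. For every $\kappa\ge1$, $D>0$ and $M\in[\kappa^a,\infty]$, there is a tuning with $\tau=1$, depending only on $(a,\kappa,D,M)$, with the following property. Under Assumption 2.1, from every $D$-bounded initial state,*
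$$F(\theta_t)\le3D\exp\Big(-\frac{t}{C B_M}\Big)\qquad\text{for all }t\ge0,$$
*where $C$ depends only on $a$. Moreover, for every $M\ge1$, the tuning $\eta=\tau=1$, $\beta=0$ gives $F(\theta_t)\le De^{-t/(2\kappa)}$.*

*Sketch of Proof.* We choose $\eta$ so that $|\phi|^2$ stays below a small multiple of $\log M$. The gradient is then $-s\nabla F(\theta+\phi)$ plus a residual, where $s\in[0,1]$. It need not be close to the MLE gradient, because $s$ is nearly zero when the critic saturates on the data. However, saturation occurs only when the momentum step alone gains order $\log M$ nats. That gain pays for both the lost gradient and the residual. See Appendices B.1–B.3.

### 3.4 A Matching Lower Bound

**Theorem 3.3 (No tuning does better).** *There is a universal $c_*>0$ with the following property. Let $\kappa\ge1$, $1\le M<\infty$ and $D\ge\log(eM)$. For every tuning, there are a correctly specified instance of Assumption 2.1 with $d\le2$ and a $D$-bounded initial state such that*
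$$F(\theta_t)\ge c_*D\qquad\text{for all }0\le t\le c_*B_M.$$

*Sketch of Proof.* Cautious tunings are slow on a flat Gaussian family, and very large steps fail on a steep one. For every remaining tuning, we construct a planar log-concave family on which the generator travels around a regular polygon forever. Small bumps in the base density cancel both the weight decay and the critic's limited look-ahead. Brouwer's theorem makes the cancellation exact. See Appendix B.4.

Let $N^*(\kappa,D,M)$ be the least $N$ for which some tuning guarantees $\min_{t\le N}F(\theta_t)<c_*D$, for all instances of Assumption 2.1 and all $D$-bounded initial states. The two theorems give the following.

**Corollary 3.4 (Iteration complexity).** *Fix $a\in(1/2,1]$. Suppose that $D\ge\log(eM)$, and that either $M\ge\kappa^a$ or $D\ge\kappa\log(eM)$. Then*
$$N^*(\kappa,D,M)=\Theta\Big(\min\Big\{\kappa,\sqrt{\kappa D/\log(eM)}\Big\}\Big),$$
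*with constants depending only on $a$.*

**Remark.** Across a chasm with $D\ge\kappa$, the vanilla critic needs order $\kappa$ rounds however it is tuned. A critic with $\log M\ge D$ needs only $O(\sqrt\kappa)$.

The condition on $M$ in Theorem 3.2 is nearly necessary when $\tau=1$.

**Proposition 3.5 (Small $M$ acts as friction).** *For every finite $M\ge1$ and every tuning, there is a one-dimensional, possibly misspecified instance of Assumption 2.1 on which the Jacobian of (4) at $(\theta^*,0)$ has an eigenvalue of modulus at least*
$$1-\max\{16,\,4\tau(M+1)\}/\kappa.$$

Thus at $\tau=1$, even a local rate of $1-\Omega(\kappa^{-1/2})$ requires $M=\Omega(\sqrt\kappa)$. The proof is in Appendix B.5.

### 3.5 Finite-Sample Analysis

Now replace the expectations in (2) and (3) by averages over $n$ fresh data samples and $n$ fresh generator samples per round. The two batches have equal size, so $M$ is purely virtual.

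**Theorem 3.6 (Minibatches).** *In the setting of Theorem 3.2, choose a finite $P\in[\kappa^a,M]$. Run the minibatch loop at magnitude $M$, using the tuning for magnitude $P$. Let $0<\varepsilon\le D$, $0<\gamma<1$, $N\ge1$, and*
$$n\ge C\,P^{1/3}\kappa N(1+d/\varepsilon)/\gamma.$$
*Then, with probability at least $1-\gamma$, we have $F(\theta_t)\le3De^{-t/(CB_P)}+\varepsilon$ for all $t\le N$. The constant $C$ depends only on $a$.*

**Remark.** For $D=O(1)$ and $M=P=\kappa$, polynomial batches reach gap $2\varepsilon$ in $O(\sqrt\kappa\log(3D/\varepsilon))$ rounds. At the same generator step $\tau=1$, the worst-case local time scale of the vanilla critic is of order at least $\kappa$, even with exact gradients.

## 4 Conclusion

For a linear critic and an exactly tilted generator, adversarial training is a momentum method for maximum likelihood. The noise magnitude determines how far ahead the method can look, and Corollary 3.4 gives the resulting number of rounds up to constants.

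The results have several limits:

- They count rounds, and do not account for the cost of tilting or sampling the generator.
- They do not cover critics with learned features.
- The lower bound concerns constant tunings and exact gradients. Its periodic orbit starts from a nonzero critic and is not shown to be attracting.
- The bounds need not meet when both $M<\kappa^a$ and $D<\kappa\log(eM)$.

## A Related Work

**NCE and maximum likelihood.** Liu et al. (2022) and Yu et al. (2024) study optimization with fixed noise. Their rates are not directly comparable with ours, since our noise moves. Goodfellow (2014) observed that NCE has the MLE gradient, up to a factor, when the noise equals the model. This is the case $\phi=0$ of (3). Reweighting samples to evaluate the likelihood at a nearby parameter goes back to Geyer & Thompson (1992).

**Adversarial training.** Repeated tilting by classifiers appears in Tu (2007), Grover & Ermon (2018) and Cranko & Nock (2019), where a classifier is fitted for each stage. Finn et al. (2016) relate adversarial objectives to likelihood and reward learning. Nagarajan & Kolter (2017) and Mescheder et al. (2018) analyze local stability, and Shen et al. (2022) analyze statistical efficiency. We know of no earlier matching iteration bounds for a critic–generator loop as a function of the noise magnitude.

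**Acceleration.** The velocity form of Nesterov's method is from Sutskever et al. (2013). Wang & Abernethy (2018) and Ji et al. (2021) derive momentum methods from other game and primal–dual dynamics. Our potential function is the standard one (Nesterov, 2004; Bansal & Gupta, 2019); the new step is the treatment of saturation. Cycles for the heavy-ball method were found by Lessard et al. (2016). We take the regular polygon, and the division of tunings into slow and cycling ones, from Goujaud et al. (2023). Here the orbit must also be realized by an exponential family and solve the nonlinear critic equations exactly.

## B Detailed Derivations and Proofs

We use two elementary bounds. Suppose $T$ has mean $m$ and $\mathbb Ee^{\langle u,T-m\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$. If $0\le W\le\bar W$ has mean $s>0$, then
$$|\mathbb E[W(T-m)]|\le\sigma\,\mathrm{sd}(W),\qquad|\mathbb E[W(T-m)]|\le s\sigma\sqrt{2\log(\bar W/s)}.\tag{6}$$
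The first is Cauchy–Schwarz. For the second, Jensen's inequality under the density $W/s$ gives
$$\langle u,\mathbb E[W(T-m)]\rangle/s\le\log(\bar W/s)+\sigma^2|u|^2/2,$$
and we optimize over $u$. Under Assumption 2.1, both bounds apply with $\sigma=1$ to $q_*$ and to every $p_\theta$.

Put $s_0=M/(M+1)\in[1/2,1]$. At $\phi=0$, equation (2) gives $r=1$, so
$$G_M(\theta,0)=-s_0\nabla F(\theta).\tag{7}$$

### B.1 Decomposing the Critic's Gradient

Let $\delta=\frac13(1-\frac1{2a})\in(0,\frac16]$. In this subsection, $P\in[\kappa^a,M]$ is finite and $P^\delta\ge10^4$. Put $\Lambda=\log P$. Since $\sqrt\kappa\le P^{1-3\delta}$,
$$P^{2\delta-1}\le10^{-4}\kappa^{-1/2}.\tag{8}$$

Fix $(\theta,\phi)$ with $b:=|\phi|^2\le\delta\Lambda$, and write
$$y=\theta+\phi,\qquad \bar r=p_y/p_\theta,\qquad\Delta=F(\theta)-F(y).$$
Each intercept corresponds to a number $z>0$ with $r=z\bar r$ and $w=w_z=(1+z\bar r/M)^{-1}$. Define
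$$s=\mathbb E_*w_z,\qquad\zeta=\mathbb E_*[w_z(T-m_*)]-z\,\mathbb E_y[w_z(T-m(y))].$$

**Lemma B.1.** *For every $z\le4$,*
$$|\zeta|\le2(1-s)\sqrt\Lambda+P^{-1}+16P^{2\delta-1}|\phi|.$$
*If in addition $\Delta\le\delta\Lambda$, then $1-s\le4P^{2\delta-1}$ and $|\zeta|\le22P^{2\delta-1}|\phi|$.*

*Proof.* As a function of $\bar r$, the weight $w_z$ is $(4/P)$-Lipschitz and equals $1$ at zero.

Every second difference of $A$ with increment $\phi$ is at most $b$. Therefore $\mathbb E_y\bar r\le e^b$ and $\mathbb E_y\bar r^2\le e^b(\mathbb E_y\bar r)^2$. Using $e^b-1\le be^b$, we get $\mathrm{sd}_y(\bar r)\le e^{3b/2}|\phi|$. By (6), the second term of $\zeta$ has norm at most $16P^{2\delta-1}|\phi|$.

The first term of $\zeta$ equals $-\mathbb E_*[(1-w_z)(T-m_*)]$. If $1-s\ge P^{-2}$, the second bound in (6) gives $2(1-s)\sqrt\Lambda$. Otherwise the first bound gives $\sqrt{1-s}\le1/P$. This proves the first claim.

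For the remaining claims, note that $\bar r=e^\Delta e^{\langle\phi,T-m_*\rangle}$. Hence
$$e^\Delta\le\mathbb E_*\bar r\le e^{\Delta+b/2},\qquad \mathrm{sd}_*(\bar r)\le e^\Delta\sqrt{e^{2b}-1}\le\sqrt2\,e^{\Delta+b}|\phi|.$$
When $\Delta\le\delta\Lambda$, the Lipschitz property gives $1-s\le4P^{2\delta-1}$. Together with (6), it also bounds the first term of $\zeta$ by $6P^{2\delta-1}|\phi|$. ∎

**Lemma B.2.** *Let $0<\nu\le1/4$. With probability at least $1-64P^{1/3}/(n\nu^2)$, the minibatch intercept has $z\le4$ and the minibatch gradient $\widehat G$ satisfies*
$$|\widehat G+s\nabla F(y)-\zeta|\le\nu\big(|\nabla F(y)|+5\sqrt d\big),$$
*where $s$ and $\zeta$ are evaluated at that $z$. With exact expectations, the same conclusions hold with $\nu=0$.*

*Proof.* Let $\widehat{\mathbb E}$ denote a batch average. For any square-integrable random vector $Y$,
$$\mathbb E\sup_z\big|(\widehat{\mathbb E}-\mathbb E)[w_zY]\big|^2\le16\,\mathbb E|Y|^2/n.\tag{9}$$
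Indeed, $w_z$ is an average of indicators $\mathbf 1\{\bar r\le x\}$ with $x\in[0,\infty]$, so it suffices to treat these. Symmetrization costs a factor $4$. After sorting the sample by $\bar r$, Doob's $L^2$ inequality for the signed partial sums costs another factor $4$.

Apply (9) to
$$Y_1=\big(1,(T-m_*)/\sqrt d\big)\text{ under }q_*,\qquad Y_2=\bar r\,\big(1,(T-m(y))/\sqrt d\big)\text{ under }p_\theta.$$
We have $\mathbb E_*|Y_1|^2\le2$. The measure $\bar r^2p_\theta$ is a multiple of $p_{\theta+2\phi}$ with mass at most $e^b$, so $\mathbb E_\theta|Y_2|^2\le e^b(2+b)\le2P^{1/3}$. By Markov's inequality, both suprema are at most $\nu$ with the stated probability.

On this event, the increasing function $z\mapsto z\widehat{\mathbb E}_\theta[w_z\bar r]$ has value at least $4(1-4e^b/P-\nu)>1$ at $z=4$. At the fitted intercept it equals $\hat s:=\widehat{\mathbb E}_*w_z\le1$. Hence $z\le4$. The empirical form of (2) also gives
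$$\widehat G=-\hat s\,\nabla F(y)+\widehat{\mathbb E}_*[w_z(T-m_*)]-z\,\widehat{\mathbb E}_\theta[w_z\bar r(T-m(y))].$$
Replacing the three averages by expectations proves the bound. ∎

### B.2 One Round of the Potential

Let $\tau=1$, $0<\eta\le1$, $h=\sqrt{\eta/\kappa}$ and $\beta=(1-h)/(1+h)$. At round $t$, write $\theta=\theta_t$ and $\phi=\beta\phi_t$, with $y$ and $\Delta$ as above. Set
$$v=h(\theta-\theta^*)+(1+h)\phi,\qquad V=F(\theta)+\frac{|v|^2}{2\eta},\qquad S=hF(\theta)+hF(y)-\Delta.$$
Primes denote values at the next round.

**Lemma B.3.** *We have $|\phi|^2\le8\eta V$, $|\nabla F(y)|\le3\sqrt{2V}$ and $S\le26\sqrt\eta\,V$. If the gradient used in (4) is $G=-s\nabla F(y)+\xi$ with $s\in[0,1]$, then*
$$V'\le(1-h)V+(1-s)S+6\sqrt{\eta V}\,|\xi|+\eta|\xi|^2.\tag{10}$$

*Proof.* Put $H=\sqrt{2\eta V}$ and $g=\nabla F(y)$. Both $|v|$ and $h|\theta-\theta^*|$ are at most $H$, the latter by strong convexity. Hence $|\phi|\le2H$. Smoothness gives $|g|\le\sqrt{2V}+|\phi|\le3\sqrt{2V}$. Convexity gives $-\Delta\le\langle g,\phi\rangle\le12\sqrt\eta\,V$. It follows that $S=2hF(\theta)-(1+h)\Delta\le26\sqrt\eta\,V$.

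Let $\tilde v=h(\theta-\theta^*)+\phi$. This is a convex combination of $v$ and $h(\theta-\theta^*)$, so $|\tilde v|\le H$. The update gives $\theta'=y+\eta G$ and $v'=\tilde v+\eta G$. By smoothness and $\eta\le1$,
$$V'\le F(y)+\frac{|\tilde v|^2}{2\eta}+\langle\tilde v,G\rangle+\eta\langle g+G,G\rangle.\tag{11}$$

Define
$$S_0=F(y)+\frac h{2\kappa}|y-\theta^*|^2-(1-h)F(\theta),$$
so that $S_0\le S$. Since $\tilde v=(1-h)v+h\cdot h(y-\theta^*)$, convexity of the squared norm bounds the first two terms of (11) by $(1-h)V+S_0$. Since also $\tilde v=h(y-\theta^*)+(1-h)\phi$, strong convexity gives $\langle\tilde v,g\rangle\ge S_0$. The third term is therefore at most $-sS_0+H|\xi|$. The last term equals
$$\eta\big[-s(1-s)|g|^2+(1-2s)\langle g,\xi\rangle+|\xi|^2\big]\le3H|\xi|+\eta|\xi|^2.$$
Adding these bounds and using $4H\le6\sqrt{\eta V}$ proves (10). ∎

### B.3 Proof of Theorems 3.2 and 3.6

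We prove the two theorems together. For exact gradients, take $\varepsilon=\nu=0$ and $P=M$. If $M=\infty$, take instead $P=\max\{\kappa,e^D\}$, so that $B_P\le\sqrt{2\kappa}$.

**The unaccelerated tuning.** Let $\eta=\tau=1$ and $\beta=0$, with any $M\ge1$. As in (7), $\theta'=\theta-s_0(\nabla F(\theta)-\xi)$, where the batch error satisfies $\mathbb E|\xi|^2\le2d/n$. Smoothness and strong convexity give
$$F(\theta')\le(1-s_0/\kappa)F(\theta)+s_0|\xi|^2/2.$$
For exact gradients this yields the last claim of Theorem 3.2. For minibatches, $|\xi|^2\le2\varepsilon/\kappa$ in all $N$ rounds except with probability $N\kappa d/(n\varepsilon)$. In that case $F(\theta_t)\le De^{-t/(2\kappa)}+\varepsilon$.

If $P^\delta<10^4$, then $\kappa$ is bounded in terms of $a$. If $P^\delta\ge10^4$ and $D>\kappa\log P$, then $B_P\ge\kappa/\sqrt2$. In both cases the unaccelerated tuning suffices.

**The accelerated tuning.** Assume now that $P^\delta\ge10^4$ and $D\le\kappa\Lambda$. Use the tuning of Appendix B.2 with
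$$\eta=\min\{1,c_0\Lambda/D\},\qquad c_0=(\delta/100)^2.$$
Then $1/h\le CB_P$. For minibatches, set
$$\nu^2=\min\Big\{\frac1{400^2\kappa},\ \frac{\varepsilon}{4000\kappa d}\Big\}.$$

Since $(1+h)\beta\le1$, condition (5) gives $V_0\le3F(\theta_0)+|\phi_0|^2/\eta\le3D$. We claim that, if $V\le4D$ and the event of Lemma B.2 holds, then
$$V'\le(1-h/2)V+h\varepsilon/2.\tag{12}$$

First, $\eta V\le4c_0\Lambda$. Lemma B.3 then gives $|\phi|^2\le\delta\Lambda$, so Lemmas B.1 and B.2 apply. Call the round *saturated* if $\Delta>\delta\Lambda$. In a saturated round, $V\ge\Delta>\delta\Lambda\ge1$.

Using (8), $|\phi|\le3\sqrt V$ and $|\nabla F(y)|\le5\sqrt V$, we can write the error in Lemma B.3 as $\xi=\xi_1+\xi_2+\xi_3$, where
$$|\xi_1|\le\tfrac1{40}\sqrt{V/\kappa},\qquad|\xi_2|\le2(1-s)\sqrt\Lambda,\qquad|\xi_3|\le5\nu\sqrt d,$$
and $\xi_2=0$ unless the round is saturated. The part $\xi_1$ collects the terms proportional to $|\phi|$ and $|\nabla F(y)|$. In a saturated round it also contains the term $1/P\le\sqrt V/P$.

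The last two terms of (10) are at most $\sum_i\big(6\sqrt{\eta V}|\xi_i|+3\eta|\xi_i|^2\big)$. The summand $i=1$ is at most $\frac9{40}hV$. By Young's inequality, the summand $i=3$ is at most
$$hV/8+2000\,h\kappa d\nu^2\le hV/8+h\varepsilon/2.$$

In an unsaturated round, Lemmas B.1 and B.3 and (8) give $(1-s)S\le0.02\,hV$.

In a saturated round, $F(y)\le F(\theta)\le V$. The term $(1-s)S$ and the summand $i=2$ therefore total at most
$$(1-s)\big[-\delta\Lambda+2hV+12\sqrt{\eta V\Lambda}+12\eta\Lambda\big].$$
Here
$$hV\le4\sqrt{\eta D}\sqrt{D/\kappa}\le4\sqrt{c_0}\,\Lambda,\qquad\sqrt{\eta V\Lambda}\le2\sqrt{c_0}\,\Lambda,\qquad\eta\Lambda\le\frac{\eta V}{\delta}\le\frac{4c_0\Lambda}{\delta}.$$
By the choice of $c_0$, the bracket is negative.

Since $\frac9{40}+\frac18+0.02<\frac12$, this proves (12). By induction,
$$F(\theta_t)\le V_t\le3De^{-ht/2}+\varepsilon\le4D$$
up to the first failure of the event in Lemma B.2. The batches are fresh, so the probability of a failure within $N$ rounds is at most $64NP^{1/3}/(n\nu^2)\le\gamma$. ∎

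### B.4 Proof of Theorem 3.3

Write $\ell=\log(eM)$, $\alpha=\eta\tau$ and $\theta_{-1}=\theta_0-\tau\phi_0$. Then (4) becomes
$$\theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})+\alpha\,G_M\big(\theta_t,\beta(\theta_t-\theta_{t-1})/\tau\big).\tag{13}$$
All instances below have $T(x)=x$ and $q_*=q_0$ with mean zero. Hence $\theta^*=0$.

Suppose $\nabla^2A\preceq\sigma^2I$, and let $s$ be the common value in (2). The weights in (3) satisfy $w\le1$ and $wr\le M$. Since $s^2\log(M/s)\le\ell$, bound (6) shows that for every critic,
$$|G_M(\theta,\phi)+s\,m(\theta)|\le2\sigma\sqrt{2\ell}.\tag{14}$$
This inequality expresses the limited look-ahead.

We may assume $\kappa\ge150$. Otherwise, for $c_*\le1/150$, the claim concerns only $t=0$. Let $C_1$ be a large universal constant, fixed in Case 3.

**Case 1: $\alpha\ge8$.** Take $q_0=\mathcal N(0,1)$, $\theta_0=\sqrt{2D}$ and $\phi_0=0$. Suppose $|\theta_{t-1}|\le|\theta_t|$. By symmetry, assume $\theta_t>0$. The critic in (13) then has nonnegative slope, so concavity and (7) give $G_M\le-\theta_t/2$. Thus $\theta_{t+1}\le3\theta_t-4\theta_t=-\theta_t$. By induction $|\theta_t|$ never decreases, and $F(\theta_t)\ge D$ for all $t$.

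**Case 2: $\alpha\le C_1(1-\beta)$ or $\alpha D\le C_1\ell$.** Take $q_0=\mathcal N(0,1/\kappa)$, $\theta_0=\rho:=\sqrt{2\kappa D}$ and $\phi_0=0$. While $|\theta_t-\rho|\le\rho/2$, inequality (14) and $D\ge\ell$ give $|G_M|\le4\rho/\kappa$. Up to and including the first exit time, (13) therefore yields
$$|\theta_t-\rho|\le\frac{4\alpha\rho}\kappa\,t\,\min\Big\{t,\frac1{1-\beta}\Big\}.$$
Consequently $F(\theta_t)\ge D/4$ for all
$$t\le\max\Big\{\sqrt{\frac\kappa{8\alpha}},\ \frac{(1-\beta)\kappa}{8\alpha}\Big\}.$$
Under either hypothesis of this case, the right side is at least a universal multiple of $B_M$.

**Case 3: $C_1(1-\beta)<\alpha<8$ and $\alpha D>C_1\ell$.** We construct a periodic orbit in four steps.

*Step 1: the orbit.* Identify $\mathbb R^2$ with $\mathbb C$, and set
$$K=\lceil40/\sqrt\alpha\rceil,\qquad\vartheta=2\pi/K,\qquad\omega=e^{i\vartheta},\qquad\rho=\sqrt D,\qquad\theta_t=\rho\omega^t.$$
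Then $K\ge15$ and
$$0.146\sqrt\alpha\le\vartheta\le0.158\sqrt\alpha,\qquad0.49\vartheta^2\le1-\cos\vartheta\le0.5\vartheta^2,\qquad1\le\sqrt\ell\le\frac{7\rho\vartheta}{\sqrt{C_1}}.\tag{15}$$
Suppose $q_0$ is invariant under multiplication by $\omega$. Then this sequence solves (13) provided that, for $\phi=\beta\rho(1-\bar\omega)/\tau$,
$$G_M(\rho,\phi)=-k\rho+ij\rho,\qquad k=\frac{(1+\beta)(1-\cos\vartheta)}\alpha,\quad j=\frac{(1-\beta)\sin\vartheta}\alpha.\tag{16}$$
Here $0.01\le k\le0.025$ and $0\le j\le\vartheta/C_1$.

*Step 2: a family of base distributions.* Fix a smooth radial function $\chi$, supported in the unit disc and equal to $1$ on the disc of radius $1/2$. There is a constant $C_\chi\ge1$ such that the Hessian of $x\mapsto\langle\xi,x\rangle\chi(x/R)$ has norm at most $C_\chi|\xi|/R$.

Put $R=\rho\vartheta/250$ and
$$\Omega=[1/6,1]\times\{\xi\in\mathbb R^2:|\xi|\le R/(2C_\chi)\}.$$
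For $(s,\xi)\in\Omega$, let $\lambda=k/s\in[0.01,0.15]$ and $q_0\propto e^{-U}$, where
$$U(x)=\frac1\lambda\Big[\frac{|x|^2}2-\sum_{t=0}^{K-1}\langle\omega^t\xi,\,x-\lambda\theta_t\rangle\,\chi\Big(\frac{x-\lambda\theta_t}R\Big)\Big].$$
This function is invariant under multiplication by $\omega$, so $q_0$ has mean zero.

The centers $\lambda\theta_t$ are at least $0.0098\rho\vartheta>2R$ apart. The bumps therefore have disjoint supports, and
$$I\preceq\frac{1}{2\lambda}I\preceq\nabla^2U\preceq\frac{3}{2\lambda}I\preceq150I.$$
The Cramér–Rao inequality and the inequality of Brascamp & Lieb (1976) state that
$$(\mathbb E_\theta\nabla^2U)^{-1}\preceq\mathrm{Cov}_\theta(x)\preceq\mathbb E_\theta(\nabla^2U)^{-1}.$$
Hence $I/150\preceq\nabla^2A\preceq I$, and Assumption 2.1 holds.

The mode of $p_\rho$ is $x_0=\lambda\rho+\xi$, since $\nabla U(x_0)=\rho$. Strong convexity and integration by parts give
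$$\mathbb E_\rho|x-x_0|^2\le\mathbb E_\rho\langle\nabla U(x)-\rho,\,x-x_0\rangle=2.$$
Thus
$$|m(\rho)-\lambda\rho-\xi|\le\sqrt2.\tag{17}$$

*Step 3: the critic does not saturate.* Let $\tilde s$ be the common value in (2) at $(\rho,\phi)$. For large $C_1$, inequalities (15) and (17) give
$$\langle1-\bar\omega,m(\rho)\rangle\ge0.0049\rho\vartheta^2-\vartheta\big(0.002\rho\vartheta+\sqrt2\big)\ge0.$$
So $X=\langle\phi,x\rangle$ has mean zero under $q_*$ and nonnegative mean under $p_\rho$. It is log-concave under both.

A real log-concave variable lies on each side of its mean with probability at least $1/e$ (Lovász & Vempala, 2007). Let $c'=c+\log M$. Then $w\ge1/2$ on $\{X\le c'\}$, and $wr\ge M/2$ on $\{X\ge c'\}$. If $c'\ge0$, we get $\mathbb E_*w\ge1/(2e)$. If $c'<0$, we get $\mathbb E_\rho[wr]\ge1/(2e)$. In both cases $\tilde s\in[1/6,1]$.

*Step 4: exact cancellation.* Define
$$\zeta=G_M(\rho,\phi)+\tilde s(\lambda\rho+\xi).$$
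By (14) and (17), $|\zeta|\le5\sqrt\ell$. Consider the map
$$(s,\xi)\longmapsto\big(\tilde s,\ (\zeta-ij\rho)/\tilde s\big).$$
The intercept is the unique root of a strictly monotone equation that depends continuously on $(s,\xi)$. By dominated convergence, the map is continuous. By (15), its second component has norm at most
$$6\rho\vartheta\big(35/\sqrt{C_1}+1/C_1\big),$$
which is at most $R/(2C_\chi)$ for large $C_1$.

The map therefore sends $\Omega$ to itself, and Brouwer's theorem gives a fixed point. At that point,
$$G_M(\rho,\phi)=-s\lambda\rho-s\xi+\zeta=-k\rho+ij\rho,$$
which is (16).

The initial state is $D$-bounded, because
$$F(\theta_0)+\frac{|\theta_0-\theta_{-1}|^2}{2\alpha}\le\frac D2+\frac{D\vartheta^2}{2\alpha}\le D.$$
Along the orbit, $F(\theta_t)\ge\rho^2/300=D/300$ for every $t$. ∎

### B.5 Proof of Proposition 3.5

Take $T(x)=x$, $q_*=\mathcal N(0,1)$ and $q_0=\mathcal N(0,\lambda)$, with $\lambda\in\{1,1/\kappa\}$. At $(\theta,\phi)=(0,0)$ both means vanish, so the intercept does not affect the derivative of (3). Direct differentiation gives
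$$\partial_\theta G_M=-s_0\lambda,\qquad\partial_\phi G_M=-s_0J,\qquad J=\frac{1+M\lambda}{M+1}.$$

Put $\eta'=s_0\eta$, $\alpha'=\tau\eta'$ and $\tilde\beta=\beta(1-\eta'J)$. The Jacobian of (4) has trace $1+\tilde\beta-\alpha'\lambda$ and determinant $\tilde\beta$. Writing its eigenvalues as $1-u_1$ and $1-u_2$, we obtain
$$u_1u_2=\alpha'\lambda,\qquad u_1+u_2\ge1-\beta+\beta\eta'J.$$

If $\alpha'>4$, choose $\lambda=1$. Then some $|u_i|>2$, so an eigenvalue has modulus greater than one.

Otherwise choose $\lambda=1/\kappa$. Then
$$\min_i|u_i|\le\frac{2\alpha'/\kappa}{1-\beta+\beta\eta'J}.$$
This is at most $16/\kappa$ if $\beta\le1/2$. If $\beta>1/2$, it is at most $4\tau(M+1)/\kappa$, since $J\ge1/(M+1)$. ∎
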